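# Where the Counter Attack Stops: Decidability Frontiers for Parameterized Model Checking of Canonical Threshold Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** John, Konnov, Schmid, Veith, and Widder proved that parameterized model checking of next-free LTL is undecidable even for processes that never communicate, and gave a sound but incomplete abstraction for threshold-guarded algorithms. Complete methods were later found for the fragment $\mathsf{ELTL_{FT}}$. We locate the boundary of decidability for canonical threshold automata (no shared variable grows on a cycle) with linear resilience conditions. Propositions state that a threshold is reached or that an observed set of locations is occupied.

First, we extend $\mathsf{ELTL_{FT}}$ by a finite set of Boolean connectives over occupancy propositions. If every connective is closed under componentwise disjunction, model checking is in PSPACE. Otherwise it is undecidable, already for one fixed formula and non-communicating automata whose only cycles are self-loops. Second, model checking *full* next-free LTL is PSPACE-complete if no rule is critical, that is, leaves one observed set and enters another where both sets can be entered and left. A single critical rule makes the problem undecidable for a fixed automaton, and so does dropping canonicity. Both upper bounds follow from one exponential cutoff theorem.

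## I. Introduction

*Parameterized Model Checking.* A parameterized system is an infinite family of finite systems, and it is correct if all members satisfy a temporal specification. As this question is undecidable in general, there are two ways to proceed. One is a sound abstraction, which may fail to give an answer. The other is to restrict systems or specifications until a complete method exists. Such a method may be a *cutoff*: a computable size below which an error must show up if there is one at all. One then wants to know which restrictions are really needed.

*Fault-tolerant Distributed Algorithms.* In a fault-tolerant distributed algorithm (FTDA), a process typically waits until a number of messages reaches a threshold such as $t+1$ or $n-t$. The parameters obey a resilience condition such as $n>3t$. John et al. [11] gave a sound abstraction of such algorithms for next-free linear temporal logic, $\mathsf{LTL_{-X}}$. They justified its incompleteness by an undecidability theorem. For every two-counter machine they build a non-communicating process and a formula that schedules copies of this process so that they simulate the machine.

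Later work introduced threshold automata [13] and decided the logic $\mathsf{ELTL_{FT}}$ on them, under a scaling assumption called multiplicativity [12], [1]. This logic has no until operator and cannot form an implication between two occupancy propositions. A large gap thus separates it from the formulas in the undecidability proof.

*Contribution.* We determine where undecidability begins, both in the specification and in the automaton. Our decidability results concern canonical threshold automata with arbitrary linear resilience conditions.

1. **Specifications (Theorem 16).** Adding finitely many Boolean connectives to $\mathsf{ELTL_{FT}}$ gives a decidable problem if and only if all of them are closed under componentwise disjunction, and then the problem is in PSPACE. Implication, for instance, can be added. Every connective without this closure property gives undecidability for a fixed formula and for non-communicating processes that are acyclic apart from self-loops.
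2. **Automata (Theorem 17).** All of $\mathsf{LTL_{-X}}$ is decidable, and PSPACE-complete, for automata without critical rules. This covers the threshold automaton of the Byzantine broadcast algorithm studied in [11]. With one critical rule the problem is undecidable for a fixed non-communicating automaton with eleven locations.

The negative parts strengthen the undecidability theorem of [11], in which the processes have cycles and both process and formula depend on the machine. The positive parts come from a cutoff theorem (Theorem 13). It applies to any $\mathsf{LTL_{-X}}$ formula with a counterexample that survives when steps are made by several processes in a row instead of one. The proof has two steps.

**Step 1: Splitting the processes.** We single out at most exponentially many processes. The effect of each remaining process on the thresholds lies in a group, so it can be cancelled by adding processes and adjusting parameters.

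**Step 2: Shortening and rebuilding.** For the remaining processes we keep only the occupied locations. We shorten the run, repopulate it with few processes, and use the group to repair the thresholds.

*Related work.* The closest results are those of Konnov, Lazić, Veith, and Widder [12] and of Balasubramanian, Esparza, and Lazić [1]. The latter show that finding an $\mathsf{ELTL_{FT}}$ counterexample is NP-complete under multiplicativity. On that fragment their bound is better than ours and does not need canonicity. Abstractions in the style of [11] have been made complete for reachability properties [2], and the TACO tool checks safety properties [5]. Other work enlarges the system model, by richer guards and updates [14], rounds [4], or synchronous actions [6]. We know of no earlier decision procedure for threshold automata that admits until, or implications between occupancy propositions as invariants of a counterexample.

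Several ingredients are borrowed. Cutting a run where the thresholds change is from [13], and its linear encoding follows [1]. Letting one process imitate another is the copycat argument behind cutoffs [8] and exact $(0,1)$-counter abstractions [7]. Our layered graphs resemble the transfer graphs of [3], and covering them by few paths is related to the pruning of trajectories in [10]. On the negative side, zero tests in the formula go back to Esparza [9], and handshakes in the formula are from [11]. The reduction of an arbitrary connective to a binary one is an argument of Schaefer [17].

## II. System Model

*Process.* Let $\Pi$ be a finite set of parameters and $\Gamma$ a finite set of shared variables, all ranging over $\mathbb N=\{0,1,\dots\}$. Their valuations are written $\mathbf p$ and $\mathbf g$. A *threshold* is an inequality $\mathbf c\cdot\mathbf g\ge a_0+\mathbf a\cdot\mathbf p$ with integer coefficients and $\mathbf c\ge 0$.

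A *threshold automaton* has a finite set $L$ of locations, initial locations $I\subseteq L$, a finite set $\Phi$ of thresholds, and finitely many rules. A rule $r$ consists of a source location, a target location, a guard that is a Boolean combination of thresholds, and an update $\mathbf u(r)\in\mathbb N^\Gamma$. It is *updating* if $\mathbf u(r)\neq0$. The automaton is

- *canonical* if no updating rule lies on a cycle, self-loops included (the standard assumption of [12], [13]);
- *non-communicating* if $\Gamma=\emptyset$ and all guards are true;
- *acyclic* if its only cycles are self-loops.

A path through a canonical automaton contains fewer than $|L|$ updating rules.

*System Instances.* The resilience condition $RC$ is a Boolean combination of linear inequalities over $\Pi$. The system size $N(\mathbf p)$ is an affine function. For $\mathbf p\models RC$, the instance $\mathsf{Inst}(\mathbf p)$ has $N(\mathbf p)$ processes, which start in locations of $I$ with $\mathbf g=0$. In a step, one process takes a rule from its location whose guard holds, and the update is added to $\mathbf g$. A *run* is an infinite sequence of steps, where step $i$ leads from time $i$ to time $i+1$. Following [11], the pair $(RC,N)$ is *natural* if it admits arbitrarily many processes.

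*Atomic Propositions.* The system description includes a finite family $\mathcal O$ of named *observed sets* $S\subseteq L$. The proposition $[S]$ says that some process is in $S$. The thresholds are propositions too. The *trace* $w=w_0w_1\cdots$ of a run lists the sets of true propositions at each time. The *context* at a given time is the set of true thresholds. Contexts only grow, and a step that changes the context is a *switch*.

*Temporal Logic.* Formulas of $\mathsf{LTL_{-X}}$ are built from propositions by Boolean connectives, $\mathbf F$, $\mathbf G$, and $\mathbf U$. They are invariant under stuttering. We work with the *error formula* $\psi$, the negation of the specification. A *witness* of $\psi$ is a run of some instance whose trace satisfies $\psi$.

*Fairness.* A justice constraint is a conjunct $\mathbf{GF}\beta$ of the error formula, with $\beta$ propositional.

**Definition 1 (PMCP).** Given a threshold automaton, $RC$, $N$, $\mathcal O$, and an error formula $\psi$, the *parameterized model checking problem* asks whether $\psi$ has no witness. We write $s$ for the size of this input, with numbers in binary.

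**Remark 2.** A non-communicating automaton is a control flow automaton of [11] with status guards only, and $[S]$ is the disjunction of the propositions $[\exists i.\,sv_i=Z]$ for $Z\in S$. So our lower bounds for such automata hold in the model of [11]. Our upper bounds do not cover the unbounded local variables of that model.

## III. Threshold-guarded Algorithms and Their Specifications

### A. Connectives and Critical Rules

A *connective* is a relation $R\subseteq\{0,1\}^r$. It is *union-closed* if $u,v\in R$ implies $u\vee v\in R$, where the disjunction is componentwise. Clauses with at most one negative literal are union-closed. Negated conjunction and exclusive or are not.

**Definition 3.** For a finite set $\mathcal B$ of connectives, the logic $\mathsf{ELTL_{FT}}(\mathcal B)$ is given by
$$\psi::=\gamma\vee c\mid\psi\wedge\psi\mid\mathbf F\psi\mid\mathbf G\psi,\qquad c::=[S]\mid\neg[S]\mid R([S_1],\dots,[S_r])\mid c\wedge c.$$
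Here $R\in\mathcal B$, and $\gamma$ is a Boolean combination of thresholds, possibly *false*.

For $\mathcal B=\emptyset$ this is the logic of [12].

**Definition 4.** A rule from $\ell$ to $\ell'$ *leaves* $S$ if $\ell\in S$ and $\ell'\notin S$. It *enters* $S$ if $\ell\notin S$ and $\ell'\in S$. An observed set is *two-way* if some rule enters it and some rule leaves it. A rule is *critical* if it leaves a two-way set and enters another two-way set.

### B. Undecidability of PMCP

Suppose that one step empties a set $A$ and populates a set $B$. Then $A$ held exactly one process. A formula that forbids $A$ and $B$ to be occupied together can therefore count processes. The following theorems show how little else is needed. Their proofs are in Appendix A.

In the first construction there is no control process. Each instruction of the machine is executed by one process, which then passes the name of the next control state to a successor.

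**Theorem 5.** *For every connective $R$ that is not union-closed there is a formula $\psi_R\in\mathsf{ELTL_{FT}}(\{R\})$ with the following property. From a two-counter machine $\mathcal M$ one can construct an acyclic non-communicating automaton with observed sets such that, for every natural $(RC,N)$, the machine $\mathcal M$ halts if and only if $\psi_R$ has a witness.*

In the second construction the automaton is fixed and the formula carries the machine.

**Theorem 6.** *PMCP for $\mathsf{LTL_{-X}}$ is undecidable for each of the following fixed systems, with fixed observed sets:*

*(a) a non-communicating automaton with eleven locations and exactly one critical rule, under any natural $(RC,N)$;*

*(b) a non-canonical automaton without critical rules, with $\Pi=\{n,t\}$, $RC=\mathit{true}$, and $N=n$.*

### C. Case Study

The threshold automaton of the broadcast algorithm of Srikanth and Toueg [19], as given in [12], has locations V0, V1, SE, and AC. Apart from self-loops, its rules lead from V0 and V1 to SE and AC, and from SE to AC. Only the rules that leave V0 or V1 increase the message counter, so the automaton is canonical.

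Let us observe the four singletons, from which every occupancy proposition can be formed. Only $\{\mathrm{SE}\}$ is two-way, so no rule is critical. By Theorem 17, every $\mathsf{LTL_{-X}}$ specification of this automaton can be decided, under every linear resilience condition.

## IV. Cutoff Scheme

If a step is made by two processes in a row instead of one, the state in between shows both the source and the target of the rule. We consider witnesses that tolerate this at all but a few steps.

**Definition 7.** For a trace $w$ and $J\subseteq\mathbb N$, let $w^J$ arise from $w$ by inserting the letter $w_i\cup w_{i+1}$ after $w_i$ for every $i\in J$. A witness of $\psi$ with trace $w$ is *$k$-stable* if there is a set $E$ of at most $k$ steps such that $w^J\models\psi$ for all $J$ disjoint from $E$.

Throughout this section we fix a canonical automaton, a formula $\psi\in\mathsf{LTL_{-X}}$, and a $k$-stable witness $\rho$ with trace $w$ and set $E$. A number is *small* if it is at most $(k+2)^{P(s)}$ for a polynomial $P$ independent of the input. The propositions are proved in Appendix B.

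### A. Scenarios and Weights

Let $C_0\subsetneq\dots\subsetneq C_m$ be the contexts of $\rho$, and let $r_j$ be the rule of the switch from $C_{j-1}$ to $C_j$. A *scenario* is like a run without parameters and shared variables. Finitely many processes start in $I$ and take rules one at a time, and every time point carries a nominal context. We require the following:

- The nominal contexts pass through $C_0,\dots,C_m$ in this order.
- The switch to $C_j$ uses $r_j$.
- The guard of each step holds in the nominal context before the step.

The trace of a scenario is defined with the nominal contexts. The run $\rho$ is a scenario.

**Proposition 8.** *There are $d,h\le\mathrm{poly}(s)$, a bound $1\le M\le2^{\mathrm{poly}(s)}$, a matrix $D\in\mathbb Z^{d\times h}$, vectors $b,e_0\in\mathbb Z^d$, and an assignment of weights in $\mathbb Z^d$ to the steps of scenarios with these properties.*

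*(i) Switches and non-updating steps have weight $0$. The weight of any other step depends only on its rule and context.*

*(ii) The entries of $b$, of $D$, and of $e_0$ plus any at most $|L|$ step weights have absolute value at most $M$.*

*(iii) Let the weight of a process be $e_0$ plus the weights of its steps, and let $W$ be the total weight of the processes of a scenario. If*
$$W+Dy=b\tag{1}$$
*for some $y\in\mathbb N^h$, then the first $|\Pi|$ entries of $y$ form a vector $\mathbf p\models RC$, and the scenario is a run of $\mathsf{Inst}(\mathbf p)$ with the same trace.*

*(iv) The run $\rho$ satisfies (1) for some $y\in\mathbb N^h$.*

### B. Splitting the Processes

For a finite set $X\subseteq\mathbb Z^d$, let $\mathrm{cone}(X)$ be the set of its non-negative rational combinations. Then $\mathrm{lin}(X)=\mathrm{cone}(X)\cap-\mathrm{cone}(X)$ is a linear space. Put $X^0=X\cap\mathrm{lin}(X)$, and let $\Lambda(X)$ be the set of combinations of $X^0$ with coefficients in $\mathbb N$.

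**Proposition 9.** *Let the entries of the vectors in $X$ have absolute value at most $M$.*

*(i) $\Lambda(X)$ is a group.*

*(ii) If $a,a'\in X$ and $a+a'\in\mathrm{lin}(X)$, then $a,a'\in X^0$.*

*(iii) If $x\in\mathbb N^X$ and $\sum_a x_a a=b'$, then $\sum_{a\notin X^0}x_a\le d\cdot d!\,M^{d-1}\|b'\|_\infty$.*

A set $Q$ of processes of $\rho$ defines a layered graph $H(Q)$. It has a node $(i,\ell)$ whenever a process of $Q$ is in $\ell$ at time $i$. Each process of $Q$ contributes to layer $i$ an edge from its node at time $i$ to its node at time $i+1$. If the process performs step $i$, this is the *move edge* of the layer and carries the rule and weight of the step. Otherwise it is an *idle edge* of weight $0$. Idle edges with the same ends are identified.

A *thread* is an infinite path that starts at time $0$. Its weight is $e_0$ plus the weights of its edges. A thread may follow one process for a while and then another. It always follows a path of the automaton, so the entries of its weight are bounded by $M$. Let $X(Q)$ consist of all thread weights of $H(Q)$ and all columns of $D$.

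**Proposition 10.** *The processes of $\rho$ can be partitioned into sets $K$ and $Q$ such that the following holds for $\Lambda=\Lambda(X(Q))$.*

*(i) $|K|$ is small, and processes of $K$ perform all switches and all steps in $E$.*

*(ii) Every process of $Q$ has its weight in $\Lambda$.*

*(iii) For each node $(i,\ell)$ of $H(Q)$, choose a process of $Q$ at this node, and let $\pi_i(\ell)$ be $e_0$ plus the weights of its steps before time $i$. Then every edge from $(i,\ell)$ to $(i+1,\ell')$ of weight $e$ satisfies $\pi_{i+1}(\ell')\equiv\pi_i(\ell)+e\pmod\Lambda$.*

We fix these $K$, $Q$, $\Lambda$, and $\pi$. We write $H=H(Q)$, and $W_K$ and $W_Q$ for the total weights of $K$ and $Q$.

### C. Shortening and Rebuilding

Let $J$ be the set of steps performed by $Q$. It is disjoint from $E$, so $w^J\models\psi$. The word $w^J$ is a concatenation of *blocks*. The block of step $i$ consists of $w_i$, followed by $w_i\cup w_{i+1}$ if $i\in J$.

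There is a Büchi automaton with $2^{O(|\psi|)}$ states that accepts exactly the models of $\psi$ [20]. Fix an accepting run on $w^J$, and let $q_i$ be its state before block $i$. By the pigeonhole principle there are times $i_1<i_2$, later than all updating steps of $\rho$, such that

- every process has the same location at $i_1$ and $i_2$;
- $q_{i_1}=q_{i_2}$;
- an accepting state is visited while block $i_1$ is read.

For each thread weight of $H$, choose one thread of that weight and call it a *sample*. We *protect* step $i_1$, all updating steps of $K$, and all updating steps whose move edge lies on a sample. In particular all switches are protected. At most $1+|L|(|K|+(2M+1)^d)$ steps are protected.

The unprotected steps before time $i_2$ form maximal intervals. Consider one that leads from time $\alpha$ to time $\alpha'$. For $\alpha\le i\le\alpha'$, let $Z_i$ be the set of pairs $(\ell,\ell')$ such that $H$ has a path without updating edges from $(\alpha,\ell)$ to $(i,\ell')$. The *signature* of time $i$ consists of

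- the number of processes of $K$ in each location;
- the state $q_i$;
- the partial function $\pi_i$, whose domain is the set of locations occupied by $Q$;
- the relation $Z_i$.

The number of signatures is at most
$$(|K|+1)^{|L|}\cdot2^{O(|\psi|)}\cdot\big((2M+1)^d+1\big)^{|L|}\cdot2^{|L|^2},$$
which is small.

We traverse the interval from $\alpha$. From the current time we jump to the last time $i\le\alpha'$ with the same signature. If $i=\alpha'$ we stop. Otherwise we *keep* step $i$ and continue from $i+1$. The kept steps of an interval start at times with distinct signatures. We also keep all protected steps.

Let *pre* be the sequence of kept steps before $i_1$, and *loop* the sequence of the other kept steps. Both have small length, and *loop* starts with step $i_1$. In the sequence $\mathit{pre}\cdot\mathit{loop}^\omega$, the end of each step agrees with the start of the next in the context, the Büchi state, the counters of $K$, and the locations occupied by $Q$. Hence the blocks of these steps form a word $w'\models\psi$, and their layers can be glued to a layered graph $H'$.

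**Proposition 11.** *(i) Every thread weight of $H$ is a thread weight of $H'$. (ii) Every thread of $H'$ has its weight in $\Lambda$. (iii) A small number of threads of $H'$ cover all its edges.*

**Proposition 12.** *Let $F$ be a finite multiset of threads of $H'$ that uses every edge at least twice, and let $W_F$ be its total weight. There is a scenario of total weight $W_K+W_F$ whose trace is stutter equivalent to $w'$.*

We combine these with a theorem of Papadimitriou [16]. If a system of $d$ linear equations in $\nu$ unknowns, with integer coefficients and right-hand sides of absolute value at most $a$, has a solution over $\mathbb N$, then it has one with entries at most $\nu(da)^{2d+1}$.

**Theorem 13 (Cutoff).** *There is a polynomial $P$ such that the following holds for all canonical threshold automata, all $\psi\in\mathsf{LTL_{-X}}$, and all $k$. If $\psi$ has a $k$-stable witness, then it has a witness in an instance whose parameters are at most $(k+2)^{P(s)}$.*

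*Proof.* Let $F_0$ contain two copies of each thread from Proposition 11(iii), and let $T$ be the set of thread weights of $H$. By Propositions 10(ii), 11(ii), and 9(i), the difference $W_Q-W_{F_0}$ lies in $\Lambda$. It is therefore a combination, with coefficients in $\mathbb N$, of elements of $T$ and columns of $D$. Substituting this into equation (1) for $\rho$ shows that
$$\sum_{\tau\in T}x_\tau\tau+Dy=b-W_K-W_{F_0}$$
has a solution over $\mathbb N$. This system has $d$ equations, a small number of unknowns, and small coefficients. So it has a solution $(x,y)$ with small entries.

For each $\tau\in T$, add $x_\tau$ threads of $H'$ of weight $\tau$ to $F_0$, using Proposition 11(i). Proposition 12 gives a scenario that satisfies (1) with this $y$ and whose trace satisfies $\psi$. By Proposition 8(iii), it is a run of an instance whose parameters are entries of $y$. ∎

## V. Decision Procedures

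Suppose that every witness of $\psi$ is $k$-stable for some $k=O(s)$. Then the existence of a witness is decidable in polynomial space, as follows. We enumerate the parameters up to the cutoff. Each shared variable is bounded by $N(\mathbf p)\,|L|$ times the largest update. So a state, given by the shared variables and the number of processes in each location, takes polynomially many bits. We search on the fly for an accepting lasso in the product with the Büchi automaton of $\psi$ [20].

We give two conditions that ensure stability. Call a propositional formula $\theta$ *union-closed* if, whenever two letters with the same context satisfy $\theta$, so does their union.

**Proposition 14.** *Let $\psi$ be generated by*
$$\psi::=\beta\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathbf F\psi\mid\mathbf G\chi,\qquad\chi::=\theta\mid\chi\wedge\chi\mid\chi\vee\mathbf F\psi\mid\chi\vee\mathbf G\chi,$$
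*where $\beta$ is any propositional formula and $\theta$ is union-closed. Then every witness of $\psi$ is $(|\Phi|+|\psi|)$-stable.*

**Proposition 15.** *If no rule is critical, then every witness of every $\mathsf{LTL_{-X}}$ formula is $(|\Phi|+|\mathcal O|)$-stable.*

We now obtain the two central results.

**Theorem 16 (Frontier for specifications).** *Let $\mathcal B$ be a finite set of connectives. Consider PMCP for canonical threshold automata and error formulas in $\mathsf{ELTL_{FT}}(\mathcal B)$.*

*(a) If all connectives in $\mathcal B$ are union-closed, the problem is in PSPACE. The same bound holds for all error formulas of Proposition 14.*

*(b) Otherwise the problem is undecidable, even for a fixed formula and acyclic non-communicating automata.*

*Proof.* In case (a), the formulas $[S]$, $\neg[S]$, and $R([S_1],\dots,[S_r])$ are union-closed. So are their conjunctions $c$, and so is $\gamma\vee c$, because the context determines $\gamma$. Reading $\mathbf F\psi$ as $\mathit{false}\vee\mathbf F\psi$, and likewise for $\mathbf G$, every formula of $\mathsf{ELTL_{FT}}(\mathcal B)$ is a $\chi$-formula of Proposition 14. Every $\chi$-formula is also a $\psi$-formula. So the procedure above applies. Part (b) is Theorem 5. ∎

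**Theorem 17 (Frontier for automata).** *PMCP for full $\mathsf{LTL_{-X}}$ is PSPACE-complete on canonical threshold automata without critical rules. It is undecidable if one critical rule is allowed, and also if canonicity is dropped.*

*Proof.* The upper bound follows from Proposition 15, and undecidability is Theorem 6. For hardness, model checking finite Kripke structures against LTL with until as the only temporal operator is PSPACE-hard [18]. View such a structure as a non-communicating automaton with $N=1$. Subdivide each edge by a new location that belongs to all observed sets, and also observe the set $Y$ of new locations. No rule now both leaves and enters a set. Finally, replace every subformula $\varphi_1\,\mathbf U\,\varphi_2$ recursively by $([Y]\vee\varphi_1)\,\mathbf U\,(\neg[Y]\wedge\varphi_2)$. The new formula skips the new locations. ∎

## VI. Conclusions

For canonical threshold automata, the undecidability found in [11] requires a formula that can insist, unboundedly often, that a step be made by a single process. Where this is impossible, an exponential cutoff exists. This yields a complete classification of the Boolean extensions of $\mathsf{ELTL_{FT}}$, and a decision procedure for full $\mathsf{LTL_{-X}}$ in the absence of critical rules. The cutoff is too large for explicit enumeration in practice, and we have not implemented the procedure. A symbolic version is a natural next step.

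## Appendix A. The Undecidability Constructions

A two-counter machine $\mathcal M$ has states $1,\dots,m$ and transitions $(q,\mathit{op},q')$. Here $\mathit{op}$ is $\mathrm{inc}_c$, $\mathrm{dec}_c$, $\mathrm{zero}_c$, or skip, with $c\in\{1,2\}$. A decrement needs a positive counter, and $\mathrm{zero}_c$ needs counter $c$ to be zero. The machine *halts* if it can reach state $m$ from state $1$ with both counters initially zero. This is undecidable [15]. We may assume that no transition leaves $m$. By inserting skips, we may also assume that no decrement directly follows an increment.

### Proof of Theorem 5

*The automaton.* There are locations *pool*, *trash*, $\mathit{cnt}_1$, and $\mathit{cnt}_2$. Each transition $(q,\mathit{op},q')$ has a *track* with its own inner locations:
$$\mathit{src}\to e\to l_0\to\dots\to l_{3q}\to l_\#\to s_0\to\dots\to s_{3q'}\to s_\#\to\mathit{dst}.$$
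Here $\mathit{src}$ is $\mathit{cnt}_c$ for $\mathrm{dec}_c$ and *pool* otherwise, and $\mathit{dst}$ is $\mathit{cnt}_c$ for $\mathrm{inc}_c$ and *trash* otherwise. There is also a start track with $q'=1$:
$$e_*\to l_\#\to s_0\to\dots\to s_3\to s_\#\to\mathit{trash}.$$
The locations *pool* and $e_*$ are initial, and every location has a self-loop. The automaton is acyclic.

The following sets range over all tracks.

- $\mathit{Ent}$ contains $e_*$ and all locations $e$.
- For $\nu\in\{0,1,2\}$, the set $\mathit{Lis}_\nu$ contains the $l_j$ with $j\equiv\nu\pmod 3$, and $\mathit{Spk}_\nu$ contains the $s_j$ with $j\equiv\nu\pmod 3$.
- $\mathit{Lis}_\#$ contains all $l_\#$, and $\mathit{Spk}_\#$ contains all $s_\#$.
- $\mathit{Lis}=\mathit{Lis}_0\cup\mathit{Lis}_1\cup\mathit{Lis}_2\cup\mathit{Lis}_\#$ and $\mathit{Spk}^\circ=\mathit{Spk}_0\cup\mathit{Spk}_1\cup\mathit{Spk}_2$.
- $\mathit{Rdy}$ contains all $s_0$. Its subset $\mathit{Zero}_c$ belongs to the tracks with operation $\mathrm{zero}_c$, and its subset $\mathit{Halt}$ to the tracks with $q'=m$.

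A process in $\mathit{Lis}$ is a *listener*, and a process in $\mathit{Spk}^\circ\cup\mathit{Spk}_\#$ is a *speaker*. Put
$$P_1=\{e_*\}\cup\mathit{Rdy}\cup\mathit{Lis},\qquad P_2=\{e_*\}\cup\mathit{Spk}^\circ\cup\mathit{Spk}_\#\cup\mathit{Lis}_\#.$$
We use eight pairs of disjoint sets.

| Pair $j$ | $A_j$ | $B_j$ |
|---|---|---|
| 1 | $\mathit{Ent}$ | $\mathit{Lis}$ |
| 2–4 (for $\nu=0,1,2$) | $\mathit{Spk}_\nu$ | $\mathit{Lis}_{(\nu+1)\bmod3}$ |
| 5 | $\mathit{Spk}_\#$ | $\mathit{Lis}_1\cup\mathit{Lis}_2\cup\mathit{Spk}^\circ$ |
| 6 | $\mathit{Lis}_\#$ | $\mathit{Spk}^\circ$ |
| 7–8 (for $c=1,2$) | $\mathit{Zero}_c$ | $\{\mathit{cnt}_c\}$ |

A run is *good* if $P_1$ and $P_2$ are always occupied and the two sets of a pair are never occupied together.

*Good runs simulate $\mathcal M$.* We ignore self-loops. By pair 1, the set $\mathit{Ent}$ is empty while there is a listener. Since listeners come from $\mathit{Ent}$, there is never more than one.

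Call a state *ready* if it has no listener and exactly one speaker, who is at $s_0$. Initially $e_*$ is occupied, because $P_1$ is. The first step into $\mathit{Lis}$ empties $\mathit{Ent}$, so it is made by the only process in $e_*$. The next move of this process gives a ready state, and $e_*$ stays empty forever.

Consider a ready state whose speaker is on a track with target state $q'$. The run can only proceed as follows.

1. By $P_1$, the speaker waits until a listener appears at $l_0$ of some track. Let $q$ be the source state of that track.
2. While they are at $s_i$ and $l_j$, pairs 2–4 exclude $i-j\equiv2\pmod3$. As $i-j$ starts at $0$ and changes by one, it stays in $\{0,1\}$.
3. By pair 6, the listener cannot reach $l_\#$ before the speaker reaches $s_\#$. When the speaker does so, it comes from $i=3q'$, and pair 5 forces $j=3q'$.
4. Now $P_2$ keeps the speaker in place, and pair 5 keeps the listener from moving to $l_{j+1}$. The only possible move is that of the listener to $l_\#$. It requires $j=3q$, that is, $q=q'$.
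5. By pair 5, the speaker must move to its $\mathit{dst}$ before the listener moves to $s_0$. The state is then ready again.

So the tracks $\tau_1,\tau_2,\dots$ of the successive speakers after the start track form a path of $\mathcal M$ from state $1$. When the speaker of $\tau_i$ enters $s_0$, the set $\mathit{Ent}$ is empty and all earlier speakers have left their tracks. At this moment the number of processes in $\mathit{cnt}_c$ is
$$\#\{j<i:\tau_j\text{ increments }c\}-\#\{j\le i:\tau_j\text{ decrements }c\}.$$
This number is non-negative. By pairs 7–8 it is zero if $\tau_i$ tests $c$ for zero. Thus the path is a computation, and if $\mathit{Halt}$ is ever occupied then $\mathcal M$ halts.

Conversely, let $\mathcal M$ halt. Start with one process in $e_*$ and sufficiently many in *pool*. Follow the five items for each transition of a halting computation, with speaker and listener alternating in item 2, speaker first. A process for a decrement is available in $\mathit{cnt}_c$ because the current speaker is not executing an increment. Finish with self-loops. This is a good run that reaches $\mathit{Halt}$.

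*Expressing the pairs by $R$.* Choose $u,v\in R$ with $u\vee v\notin R$. Define $\hat R(A,B)=R(p_1,\dots,p_r)$, where $p_i$ is $[A]$, $[B]$, $[L]$, or $[\emptyset]$ according as $(u_i,v_i)$ is $(1,0)$, $(0,1)$, $(1,1)$, or $(0,0)$. Then $\hat R(A,B)$ is true if exactly one of $A$ and $B$ is occupied, and false if both are. Its value when both are empty depends on $R$, so we avoid that case by helper processes.

For each pair $j$, add the paths
$$\mathit{pool}\to x_j\to y_j\to\mathit{trash},\qquad\mathit{pool}\to y_j'\to x_j'\to\mathit{trash},$$
and rules from $x_j$ and $y_j'$ to *trash*. Make $x_j$ and $y'_j$ initial. The automaton remains acyclic. With $A_j^+=A_j\cup\{x_j,x_j'\}$ and $B_j^+=B_j\cup\{y_j,y_j'\}$, let
$$\psi_R=\mathbf F[\mathit{Halt}]\wedge\mathbf G\Big([P_1]\wedge[P_2]\wedge\bigwedge_{j=1}^8\hat R(A_j^+,B_j^+)\Big).$$
As a formula over names of observed sets, it depends on $R$ only. Every witness is good, and the helpers do not affect the analysis above. So a witness exists only if $\mathcal M$ halts.

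For the converse, take the good run constructed above up to the point where it reaches $\mathit{Halt}$. For each state and each $j$, choose a side, $A$ or $B$, such that the set on the other side is empty. We keep one helper on the chosen side. Suppose that across a step the side changes from $A$ to $B$; the other direction is symmetric.

- If $A_j$ is occupied before the step and $B_j$ after it, the helper moves to *trash* before the step. A fresh helper enters $y'_j$ after it.
- Otherwise $A_j$ and $B_j$ are both empty before the step, or both empty after it. In that state a fresh helper enters $x_j$, the old helper moves to *trash*, and the fresh one moves to $y_j$.

Exactly one of $A_j^+$ and $B_j^+$ is occupied at all times, and helpers of different pairs do not interfere. Only finitely many processes are used, and surplus processes stay in *pool*. Since $(RC,N)$ is natural, $\psi_R$ has a witness. ∎

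### Proof of Theorem 6

*Part (a).* The locations are $a$, $b$, and $h_i,o_i,e_i$ for $i\in\{0,1,2\}$. The location $h_0$ is initial. The rules are self-loops on the $h_i$ and
$$h_i\to o_i\to a\to b\to e_j\to h_j\qquad(i,j\in\{0,1,2\}).$$
We observe the sets $\{o_i\}$, $\{e_i\}$, $H_i=\{h_i,o_i,e_i\}$, $A=\{a,o_0,o_1,o_2\}$, and $B=\{b,e_0,e_1,e_2\}$. The rule $a\to b$ is critical, and no other rule both leaves and enters an observed set.

Write $\theta;\chi$ for $\theta\wedge(\theta\,\mathbf U\,\chi)$, associating to the right. Define
$$\begin{aligned}\mathit{idle}&=\neg[A]\wedge\neg[B],\\ \alpha_i&=[A]\wedge\neg[B]\wedge\textstyle\bigwedge_{i'\ne i}\neg[\{o_{i'}\}],\\ \beta_j&=[B]\wedge\neg[A]\wedge\textstyle\bigwedge_{j'\ne j}\neg[\{e_{j'}\}],\\ \langle ij\rangle\chi&=\mathit{idle};\alpha_i;\beta_j;(\mathit{idle}\wedge\chi).\end{aligned}$$
During the $\alpha_i$-stretch, processes enter $A$ only from $h_i$, and none leaves. The step that ends this stretch empties $A$, so exactly one process has entered. During the $\beta_j$-stretch nobody enters $A$, and this process travels to $h_j$. Hence $\langle ij\rangle\chi$ holds at an idle position exactly if the next non-idle stretch is a *transfer*, that is, one passage of one process from $h_i$ to $h_j$, and $\chi$ holds directly afterwards.

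Number the transitions of $\mathcal M$ by $v=1,2,\dots$, and let $q'_v$ be the target of transition $v$. We use the following abbreviations.

- $\mathit{head}_v$ is the operator $\langle01\rangle\langle11\rangle^v\langle10\rangle$.
- $\mathit{body}_v$ is $\langle0c\rangle$ for $\mathrm{inc}_c$, is $\langle c0\rangle$ for $\mathrm{dec}_c$, and is the identity otherwise.
- $\mathit{test}_v$ is $\neg[H_c]$ for $\mathrm{zero}_c$, and *true* otherwise.
- $\mathit{next}(m)=\mathbf G\,\mathit{idle}$. For $q\ne m$, the formula $\mathit{next}(q)$ is the disjunction of $\mathit{test}_v\wedge\mathit{head}_v\,\mathit{true}$ over the transitions $v$ that leave $q$.

The error formula is
$$\mathit{next}(1)\wedge\mathbf{FG}\,\mathit{idle}\wedge\mathbf G\bigwedge_v\big(\mathit{head}_v\,\mathit{true}\to\mathit{head}_v\,\mathit{body}_v\,\mathit{next}(q'_v)\big).$$

By induction, a witness performs the heads and bodies of consecutive transitions from state $1$. Heads have no net effect, so at the start of each head the locations $h_1$ and $h_2$ hold the counter values. Zero tests and decrements are therefore correct. By $\mathbf{FG}\,\mathit{idle}$ the sequence is finite, and it can end only in state $m$.

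Conversely, given a halting computation and enough processes, perform these transfers and then self-loops. Transfers from $h_1$ to $h_1$ occur only inside heads. So $\mathit{head}_v\,\mathit{true}$ holds only directly before a head of transition $v$, and the run is a witness.

*Part (b).* Replace $a\to b$ by $a\to a'\to b$, where $a'$ belongs to both $A$ and $B$, and let $a\to a'$ increment a shared variable $y$. Add an initial location $u_0$, locations $u_1$ and $u_2$, and three rules:

- $u_0\to u_1$, which has guard $\neg(z\ge1)$ and increments $z$;
- $u_1\to u_2$, which increments $x$;
- $u_2\to u_1$.

Observe also $Y=\{u_2\}$. No rule both leaves and enters an observed set. Redefine
$$\begin{aligned}\mathit{idle}&=\neg[A]\wedge\neg[B]\wedge\neg[Y],\qquad\mathit{tick}=\neg[A]\wedge\neg[B]\wedge[Y],\\ \mu_{ij}&=([A]\vee[B])\wedge\neg[Y]\wedge\textstyle\bigwedge_{i'\ne i}\neg[\{o_{i'}\}]\wedge\bigwedge_{j'\ne j}\neg[\{e_{j'}\}],\\ \langle ij\rangle\chi&=\mathit{idle};\mu_{ij};\mathit{idle};\mathit{tick};(\mathit{idle}\wedge\chi).\end{aligned}$$
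Add the conjunct $\mathbf{FG}(x\ge t\wedge\neg(y\ge t+1))$ to the error formula.

As before, a witness consists of finitely many rounds of the form $\langle ij\rangle$ and is idle afterwards. At most one process leaves $u_0$, so each round increments $x$ exactly once. Each round increments $y$ at least once. In the end $y\le t\le x$, so each round increments $y$ exactly once and thus contains exactly one transfer. The argument of (a) shows that $\mathcal M$ halts.

Conversely, take the run from (a), add a process that visits $u_2$ once after each transfer, and let $t$ be the number of transfers. ∎

## Appendix B. Detailed Proofs

*Proof of Proposition 8.* For a scenario, let $n_0$ be its number of processes. Let $\mathbf z_j$ be the sum of the updates of its steps in context $C_j$, switches excluded. This sum is finite by canonicity. Put $\mathbf g_j=\sum_{i<j}(\mathbf z_i+\mathbf u(r_{i+1}))$. Let $\Theta(n_0,\mathbf z,\mathbf p)$ state that

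- $\mathbf p\models RC$ and $n_0=N(\mathbf p)$;
- for each $j$, both $\mathbf g_j$ and $\mathbf g_j+\mathbf z_j$ have context $C_j$ under $\mathbf p$.

While the nominal context is $C_j$, the sum of the updates made so far lies between $\mathbf g_j$ and $\mathbf g_j+\mathbf z_j$. Thresholds are monotone in $\mathbf g$. So if $\Theta$ holds, the nominal contexts are the actual ones, and the scenario is a run of $\mathsf{Inst}(\mathbf p)$.

The run $\rho$ satisfies $\Theta$. Fix the truth value of each inequality in $\Theta$ as it is for $\rho$, and add slack variables. This gives a system $A\cdot(n_0,\mathbf z)+Dy=b$ of polynomial size, in which $y$ lists $\mathbf p$ and then the slack variables. The system implies $\Theta$ and is satisfied by $\rho$.

Let $e_0=A\cdot(1,0)$. Give switches weight $0$. Give any other step with rule $r$ in context $C_j$ the weight $A\cdot(0,\mathbf z')$, where $\mathbf z'$ has $\mathbf u(r)$ in block $j$ and zeros elsewhere. Then $W=A\cdot(n_0,\mathbf z)$, and all four claims follow. ∎

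*Proof of Proposition 9.* (i) Let $a\in X^0$. Since $-a\in\mathrm{cone}(X)$, clearing denominators gives a relation $\sum_{e\in X}c_ee=0$ with $c\in\mathbb N^X$ and $c_a\ge1$. In any such relation, every $e$ with $c_e>0$ lies in $X^0$. Hence $-a=(c_a-1)a+\sum_{e\ne a}c_ee$ lies in $\Lambda(X)$.

(ii) We have $-a=a'-(a+a')\in\mathrm{cone}(X)$, and symmetrically for $a'$.

(iii) Consider the non-empty polyhedron of rational $x\ge0$ with $\sum_ax_aa=b'$. As observed in (i), its recession directions are supported in $X^0$. So $\sum_{a\notin X^0}x_a$ is bounded on it and attains its maximum at a vertex. A vertex has at most $d$ non-zero entries. By Cramer's rule each is at most $d!\,M^{d-1}\|b'\|_\infty$. ∎

*Proof of Proposition 10.* Let $K_0$ be the set of processes that perform a switch or a step in $E$, and $Q_0$ its complement. Then $|K_0|\le k+|\Phi|$. Let $Q_{\nu+1}$ consist of those processes of $Q_\nu$ whose weight lies in $V_\nu=\mathrm{lin}(X(Q_\nu))$, and let $K_{\nu+1}$ be its complement.

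Every process of $Q_\nu$ follows a thread of $H(Q_\nu)$. So equation (1) for $\rho$ expresses $b-W_{K_\nu}$ as a combination of $X(Q_\nu)$ with coefficients in $\mathbb N$, to which each process of $Q_\nu$ contributes one summand. Since $\|b-W_{K_\nu}\|_\infty\le M(1+|K_\nu|)$, Proposition 9(iii) gives
$$1+|K_{\nu+1}|\le(1+d\cdot d!\,M^d)(1+|K_\nu|).$$

The $V_\nu$ form a decreasing chain of subspaces of $\mathbb Q^d$. Hence $V_\nu=V_{\nu+1}$ for some $\nu\le d$. Take $K=K_{\nu+1}$ and $Q=Q_{\nu+1}$. Then $|K|$ is small and $K\supseteq K_0$, which proves (i). Every process of $Q$ has its weight in $X(Q)\cap V_{\nu+1}=X(Q)^0$, which proves (ii).

For (iii), let two processes of $Q$ pass through the same node. Let $x$ and $x'$ be their weights up to this node, including $e_0$, and let $z$ and $z'$ be their remaining weights. Exchanging their futures gives two threads of weights $x+z'$ and $x'+z$. The sum of these equals the sum of the two process weights, so it lies in $\mathrm{lin}(X(Q))$. By Proposition 9(ii), $x'+z\in\Lambda$. Therefore
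$$x-x'=(x+z)-(x'+z)\in\Lambda.$$
Thus every process of $Q$ at $(i,\ell)$ has accumulated a weight congruent to $\pi_i(\ell)$. Apply this at both ends of an edge to a process that contributes the edge. ∎

*Proof of Proposition 11.* We start with two observations. First, every node of $H'$ has an outgoing edge, and every node after time $0$ has an incoming edge, because this holds in each layer of $H$. So every path in $H'$ extends to a thread.

Second, consider an interval of unprotected steps from $\alpha$ to $\alpha'$. The relation $Z_{i+1}$ is the composition of $Z_i$ with the non-updating edges of layer $i$, and a jump does not change $Z_i$. By induction along the traversal, the kept layers of the interval connect exactly the pairs in $Z_{\alpha'}$ by non-updating paths. These are the same pairs as in $H$.

(i) Take a sample. Its updating edges all belong to protected steps before $i_1$. Retain its edges at the protected steps of *pre*. In each interval before $i_1$, replace its path by a non-updating path through the kept layers with the same ends. Continue arbitrarily after *pre*, where all weights are $0$. The resulting thread of $H'$ has the weight of the sample.

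(ii) We have $\pi_0(\ell)=e_0$. Each kept edge respects the congruence of Proposition 10(iii), and jumps do not change $\pi$. So a thread that is in $\ell$ at the end of *pre* has weight congruent to $\pi_{i_1}(\ell)$ modulo $\Lambda$. No step from $i_1$ on is updating. Hence $\pi_{i_1}(\ell)$ is the full weight of a process of $Q$, and it lies in $\Lambda$.

(iii) A layer has at most $|L|+1$ edges. We cover each edge of *pre* by one thread.

Let $Z$ be the set of pairs $(\ell,\ell')$ such that $H$ has a path from $(i_1,\ell)$ to $(i_2,\ell')$. No edge between these times is updating. So by the second observation, one copy of *loop* connects exactly the pairs in $Z$.

Take the part of $H$ between $i_1$ and $i_2$ and identify these two times. Every process returns to its own location, so every edge of this finite graph lies on a closed walk. Reachability in it is therefore symmetric. Consequently, if $(\ell,\ell')\in Z$, then a chain of fewer than $|L|$ pairs of $Z$ leads from $\ell'$ back to $\ell$.

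Now let $e$ be an edge of *loop*. It lies on a path through *loop* from some $\ell$ to some $\ell'$, and $(\ell,\ell')\in Z$. So $e$ lies on a closed walk of $c\le|L|$ rounds through *loop*. Repeat this walk forever, starting from each of its $c$ rounds. The resulting $c$ paths together use $e$ in every copy of *loop*, and each extends backwards to a thread. In total we use at most $|L|(|L|+1)(|\mathit{pre}|+|\mathit{loop}|)$ threads. ∎

*Proof of Proposition 12.* Take $|K|$ processes placed as those of $K$ are at time $0$, and one further process for each thread in $F$, placed at the first node of the thread. Go through the steps of $\mathit{pre}\cdot\mathit{loop}^\omega$ in order.

- At a step of $K$, one of the first $|K|$ processes takes the rule of the step. Such a process is present in the source location, because the counters of $K$ agree at glued times.
- At a step of $Q$, all processes whose threads use the move edge take its rule, one after the other.

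Each new step gets the context of the step it copies. The switches are steps of $K$ in *pre*, so each occurs exactly once, and we obtain a scenario. Every updating step of $K$ is reproduced exactly once, in its original context. So the total weight is $W_K+W_F$.

Since $F$ covers $H'$, the occupied locations before and after the treatment of step $i$ are those of $\rho$ at times $i$ and $i+1$. For a step of $K$, this produces the block $w_i$. For a step of $Q$, at least two processes move and the context does not change. In each intermediate state both the source and the target of the rule are occupied, and nothing else has changed. These states have the label $w_i\cup w_{i+1}$. So the step produces its block, with the second letter possibly repeated. ∎

*Proof of Proposition 14.* Let $w\models\psi$ be a trace. Let $E$ be the set of steps at which the context changes or at which a subformula starting with $\mathbf F$ or $\mathbf G$ changes its truth value. Each such subformula changes its value at most once, so $|E|\le|\Phi|+|\psi|$. Let $J$ be disjoint from $E$. We prove two claims by simultaneous induction on subformulas.

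(a) A subformula that holds at position $i$ of $w$ holds at the corresponding position of $w^J$.

(b) A $\chi$-subformula that holds at positions $i$ and $i+1$ of $w$, where $i\in J$, holds at the position inserted between them.

Claim (a) is immediate for propositional formulas, $\wedge$, $\vee$, and $\mathbf F$. For $\mathbf G\chi$ it follows from (a) and (b) for $\chi$.

Claim (b) holds for $\theta$ because $w_i$ and $w_{i+1}$ have the same context. It is preserved by $\wedge$. It remains to consider $\chi\vee\xi$, where $\xi$ starts with $\mathbf F$ or $\mathbf G$. As $i\notin E$, the formula $\xi$ has the same value at $i$ and $i+1$. If it is false, then $\chi$ holds at both positions and (b) applies to $\chi$. If it is true, then by (a) it holds at both neighbours of the inserted position. An $\mathbf F$-formula passes from the right neighbour to the inserted position, and a $\mathbf G$-formula passes from the left neighbour.

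Claim (a) at position $0$ gives $w^J\models\psi$. ∎

*Proof of Proposition 15.* Let $w$ be the trace of a witness. Let $E$ be the set of steps $i$ such that neither of $w_i$ and $w_{i+1}$ contains the other. For $i\notin E$, the letter $w_i\cup w_{i+1}$ equals one of its neighbours. So $w^J$ is stutter equivalent to $w$ whenever $J$ is disjoint from $E$.

At most $|\Phi|$ steps in $E$ are switches. Any other step in $E$ makes some $[S]$ false and some $[S']$ true, so its rule leaves $S$ and enters $S'$. As the rule is not critical, one of these sets is not two-way. The proposition of such a set changes its value at most once in a run. Hence $|E|\le|\Phi|+|\mathcal O|$. ∎
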